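# Locally Private Reinforcement Learning in Linear MDPs: $\sqrt K$ Regret with One Bit per User

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies episodic reinforcement learning in linear Markov decision processes (MDPs) under local differential privacy (LDP). Each trajectory belongs to a different user, and the learner sees only a randomized message about it. Whether $\sqrt K$ regret over $K$ episodes is attainable in this model has been open, because the standard algorithms re-evaluate stored transitions whenever the value function changes. We answer the question affirmatively. Our algorithm, LDP-PE, satisfies pure $\alpha$-LDP, collects one bit per user, and runs in polynomial time. Its regret is $\tilde O(d^{3/2}H^5\sqrt K/\alpha)$ in dimension $d$ and horizon $H$, with no coverage assumption and no dependence on the numbers of states and actions. A lower bound of $\Omega(dH\sqrt K/\alpha)$ shows that the dependence on $K$ and $\alpha$ is optimal up to logarithms. We also show that optimizing $M\ge d$ reward functions to a small accuracy $\epsilon_0$ takes $\tilde\Theta(Md^2/(\alpha\epsilon_0)^2)$ users, up to factors polynomial in $H$.

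## 1 Introduction

Reinforcement learning (RL) is used in services such as treatment planning and tutoring, where an episode records the history of one person. Local differential privacy (Duchi et al., 2018) protects such records without a trusted curator. It restricts the learner in three ways:

- **Hidden trajectories.** States, actions and rewards stay on the user's device.
- **One message per user.** The learner must decide what to ask before the episode, and cannot return with another question.
- **Noise in every message.** A user who never reaches a rare state adds as much noise to the estimates for that state as a user who does.

For large state spaces, the basic model of RL with function approximation is the linear MDP (Jin et al., 2020). Its regret is well understood without privacy, and $\sqrt K$ regret is known when a trusted server holds the raw data (Ngo et al., 2022). Luyo et al. (2021) discussed the obstacles to local privacy in this model and left that case open. To our knowledge, no sublinear regret bound for general linear MDPs under LDP has been published since.

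**Main contributions.** We establish the following results.

First, we give a polynomial-time $\alpha$-LDP algorithm for linear MDPs with regret $\tilde O(d^{3/2}H^5\sqrt K/\alpha)$. Initial states are drawn from an unknown distribution, and each user uploads a single bit.

Second, we construct an experimental design that can be learned and reused under LDP. It consists of $\tilde O(d)$ weighted policies. With it, the Bellman backup of any bounded function can be estimated to accuracy $\epsilon$, under all policies at once, from $\tilde O(d^2\,\mathrm{poly}(H)/(\alpha\epsilon)^2)$ new users.

Finally, we prove lower bounds. Our regret is optimal up to a factor $\sqrt d\,H^4$ and logarithms; we do not close this gap. For $M\ge d$ reward functions and small target error, our upper and lower bounds match, up to logarithms, in every parameter except $H$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The number $x$ clipped to $[a,b]$ is $[x]_a^b$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension, and $c_0=1/\mathbb E|g_1|$, so $c_0^2<1.6$.

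## 2 Related Works

**Private reinforcement learning.** Garcelon et al. (2021) introduced regret minimization under LDP for tabular MDPs, and Richard (2026) improved the bounds. These guarantees grow polynomially with the number of states. For linear *mixture* MDPs, whose transition kernel has finitely many unknown parameters, Liao et al. (2023) and Luyo et al. (2021) obtain $K^{3/4}$ regret under approximate LDP. For linear MDPs, Luyo et al. (2021) and Ngo et al. (2022) work under joint differential privacy, where the server stores the trajectories.

**Locally private contextual bandits.** The case $H=1$ is the linear contextual bandit. Zheng et al. (2020) obtained $K^{3/4}$ regret, and Li et al. (2024) reached $\sqrt K$ with a factor exponential in $d$. Chen and Rakhlin (2025) proved $\tilde O(d^{3/2}\sqrt K/\alpha)$ with an exponential-time algorithm. Chen et al. (2025) proved $\tilde O(d^{5/2}\sqrt K/\alpha)$ in polynomial time. We use their idea of weighting each sample inversely to its uncertainty. In these problems the regression target is the reward, which does not change during learning.

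**Exploration by design.** Several components of our algorithm have non-private precedents. Huang et al. (2021) combine phased elimination on client-specific active sets with a design shared by all clients; our outer loop has this form, with states in place of clients. Agarwal et al. (2020) collect new data by replaying stored policies. Zanette et al. (2020) explore step by step along Gaussian directions. Qiao et al. (2022) send poorly explored transitions to an absorbing state. Table 1 compares the regret bounds.

**Table 1: Performance comparison (logarithmic factors omitted).**

| Model | Privacy | Reference | Regret |
|---|---|---|---|
| Linear contextual bandit | local | Chen and Rakhlin (2025) | $d^{3/2}\sqrt K/\alpha$ |
| Linear contextual bandit | local | Chen et al. (2025) | $d^{5/2}\sqrt K/\alpha$ |
| Linear mixture MDP | local | Liao et al. (2023) | $\mathrm{poly}(d,H,1/\alpha)\,K^{3/4}$ |
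| Linear MDP | none | He et al. (2023) | $dH^{3/2}\sqrt K$ |
| Linear MDP | joint | Ngo et al. (2022) | $\mathrm{poly}(d,H,1/\alpha)\sqrt K$ |
| Linear MDP | local | LDP-PE (this work) | $d^{3/2}H^5\sqrt K/\alpha$ |
| Linear MDP | local | Lower bound (this work) | $dH\sqrt K/\alpha$ |

## 3 Problem Formulation

**Users and the MDP.** The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$ and transition kernels $P_h$. Each of $K$ users plays one episode. The initial state is drawn independently from an unknown distribution $\rho$, and the trajectory is $\tau=(s_h,a_h,r_h)_{h\le H}$. We write $P_hV(s,a)=\int V\,dP_h(\cdot\mid s,a)$.

**Assumption 1.** *A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ and a number $B\ge1$ are known, and the following hold for every $h$.*

1. ***Linear rewards:*** *$r_h\in[0,1]$ has conditional mean $\langle\phi(s_h,a_h),\theta_h\rangle$, where $\|\theta_h\|\le B$.*
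2. ***Linear transitions:*** *for every measurable $V:\mathcal S\to[0,1]$ there is $w$ with $\|w\|\le B$ and $P_hV=\langle\phi,w\rangle$.*

The usual normalization is $B=\sqrt d$. Our bounds depend on $B$ only logarithmically. We abbreviate $\phi_h=\phi(s_h,a_h)$.

**Privacy model.** Fix $\alpha\in(0,1]$. Before episode $k$, the server chooses a policy $\pi_k$ and a channel $Q_k$, using earlier messages and its own randomness. User $k$ runs $\pi_k$ locally and returns a message drawn from $Q_k(\cdot\mid\tau)$. The server observes nothing else. The protocol is *$\alpha$-LDP* if
$$Q_k(E\mid\tau)\le e^\alpha Q_k(E\mid\tau')$$
for all $k$, all events $E$ and all trajectories $\tau,\tau'$.

Let $v(\pi)$ be the expected total reward of $\pi$ and let $v^*=\sup_\pi v(\pi)$. The regret is
$$R(K)=\sum_{k=1}^K\big(v^*-v(\pi_k)\big).$$

## 4 Locally Private Linear MDPs: Regret Minimization

### 4.1 Challenges

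The first challenge is that the regression target changes. Least-squares value iteration needs $\sum_k\phi_h^kV(s_{h+1}^k)$ for a function $V$ computed after the users have left. Since $V$ is nonlinear in the features, a private copy of the Gram matrix does not determine this sum. We therefore store policies and replay them on new users. Theorem 3 shows that, in general, each new target needs new users.

The second challenge is the size of the noise. Privatizing a Gram matrix perturbs it by order $\sqrt K$, and regularizing at that level leads to $K^{3/4}$ regret. We estimate the design only to constant *relative* accuracy, and then remove the resulting error by querying residuals.

Third, exploring step $h$ requires planning through the earlier steps. More replays do not reduce the error at states that the design misses, and this error could multiply from step to step. We plan in a model that discounts such states. In addition, every replayed policy must be nearly optimal, which we ensure by eliminating actions.

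### 4.2 Locally Private Phased Elimination (LDP-PE) Algorithm

Given a failure probability $\delta\in(0,1)$, let $\Gamma=100\,dHBK/\delta$ and
$$\kappa=20\sqrt{\log\Gamma},\quad \eta=\frac1{20H},\quad \lambda=\Gamma^{-4},\quad \zeta=\Gamma^{-40},$$
$$L=\lceil1000\,d\log\Gamma\rceil,\quad J=\lceil4\log_2\Gamma\rceil,\quad c_\alpha=\frac{e^\alpha+1}{e^\alpha-1}\le\frac3\alpha .$$

Users take part only through the following routine. It is a one-bit form of the mean estimator of Duchi et al. (2018).

**Algorithm 1: user side, $\mathrm{Mean}(\pi,f,\sigma)$.** Here $f$ maps trajectories into the unit ball of a Euclidean space.

1. For each of $\lceil7c_\alpha^2/\sigma^2\rceil$ new users, the server draws a new $g$ and sends $(\pi,f,g)$.
2. The user runs $\pi$, obtains $\tau$, and returns $y\in\{-1,1\}$ with
$$\mathbb P(y=1)=\frac12+\frac{\|f(\tau)\|\operatorname{sgn}\langle g,f(\tau)\rangle}{2c_\alpha}.$$
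3. The server outputs the average of the vectors $c_0c_\alpha\,y\,g$.

The server works in phases. Each phase has an accuracy $\epsilon$ and nonempty active sets $\mathcal A_h(s)\subseteq\mathcal A$. Let $\Pi$ be the class of Markov policies that play only active actions. Every policy run in the phase belongs to $\Pi$. All maxima over actions range over active actions, and ties are broken in a fixed order.

For a state $s$ at step $h$, define the seminorm $|e|_s=\max_a|\langle\phi(s,a),e\rangle|$. For $\Lambda\succ0$, fix a deterministic *width* $\omega_\Lambda(s)$ and a *survival factor* $\chi_\Lambda(s)$ such that
$$\mathbb E|\Lambda^{-1/2}g|_s\le\omega_\Lambda(s)\le2\,\mathbb E|\Lambda^{-1/2}g|_s,\qquad \chi_\Lambda(s)=\frac1{1+\omega_\Lambda(s)}.\tag{1}$$
Meka (2015) gives a deterministic algorithm that approximates $\mathbb E\max_{i\le n}|\langle u_i,g\rangle|$ within any fixed factor above one, in time polynomial in $n$ and $d$. So such a width is computable in polynomial time. Note that $\chi_\Lambda\omega_\Lambda=1-\chi_\Lambda$.

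The routine $\mathrm{Cover}(h)$ produces a design for step $h$, including a matrix $\Lambda_h$. We write $\omega_h,\chi_h$ for the corresponding width and survival factor. The routine $\mathrm{Regress}(h,Y)$ uses this design to fit a target $Y$. Both routines are defined in Section 4.3.

**Algorithm 2: LDP-PE, server side.** Start with $\mathcal A_h(s)=\mathcal A$. For $p=1,2,\dots$, set $\epsilon=2^{-p}$ and do the following, halting once $K$ users have been served.

1. *Design.* Run $\mathrm{Cover}(h)$ for $h=1,\dots,H$.
2. *Confidence bounds.* Let $V^\pm_{H+1}=0$. For $h=H,\dots,1$ and each sign, set
$$\hat w_h^\pm=\mathrm{Regress}\big(h,\,(r_h+V_{h+1}^\pm(s_{h+1}))/H\big),$$
$$Q_h^\pm(s,a)=\Big[H\langle\phi(s,a),\hat w_h^\pm\rangle\pm\big(\omega_h(s)+H\zeta\big)\Big]_0^{H-h+1},\qquad V_h^\pm(s)=\max_aQ_h^\pm(s,a).$$
3. *Elimination.* Keep in $\mathcal A_h(s)$ the maximizer of $Q_h^-(s,\cdot)$ and every active $a$ with $Q_h^+(s,a)\ge V_h^-(s)$.

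The active sets are stored implicitly. A user computes them at the current state from the vectors and matrices of earlier phases.

### 4.3 Probe Design

A *probe* at step $h$ is a policy $\pi_i\in\Pi$ together with a weight $\psi_i=\psi_i(s_h,a_h)\in[-1,1]$. Its vector is
$$x_i=\mathbb E_{\pi_i}[\psi_i\phi_h].$$
If $Y$ has conditional mean $\langle\phi_h,w\rangle$, then $\mathbb E_{\pi_i}[\psi_iY]=\langle x_i,w\rangle$. A probe is thus a linear measurement that can be repeated for any target.

Let $W_h=\prod_{i\le h}\chi_i(s_i)$, with $W_0=1$. This is the probability of surviving $h$ steps if the episode is stopped at state $s_i$ with probability $1-\chi_i(s_i)$. The next routine adds probes until no policy is likely to be stopped at step $h$. Put $\gamma=16d/\epsilon^2$.

**Algorithm 3: $\mathrm{Cover}(h)$.** Start with $\Lambda=\lambda I$. For $i=1,\dots,L$:

1. Let $\pi=\mathrm{Plan}(0,\dots,0,1-\chi_\Lambda)$, where the nonzero reward is at step $h$.
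2. If $\mathrm{Mean}\big(\pi,\,W_{h-1}(1-\chi_\Lambda(s_h)),\,\epsilon/\kappa\big)\le3\epsilon$, leave the loop.
3. Draw $g$ and put $e=\Lambda^{-1/2}g$. Let $\pi_i$ agree with $\pi$, except that at step $h$ it maximizes $|\langle\phi(s_h,a),e\rangle|$. Let $\psi_i=\chi_\Lambda(s_h)\operatorname{sgn}\langle\phi_h,e\rangle$.
4. Set
$$\hat x_i=2\Lambda^{1/2}\,\mathrm{Mean}\Big(\pi_i,\ \tfrac12\psi_i\Lambda^{-1/2}\phi_h,\ \frac{\epsilon}{32\kappa^2d}\Big),$$
and then update $\Lambda\leftarrow\Lambda+\gamma\hat x_i\hat x_i^\top$.

Return $\Lambda_h=\Lambda$ and the triples $(\pi_i,\psi_i,\hat x_i)$.

Regression is a preconditioned Richardson iteration whose clipping level halves in each round.

**Algorithm 4: $\mathrm{Regress}(h,Y)$.** Start with $\hat w_0=0$ and let $R_j=2^{J-j}$. For $j=0,\dots,J-1$:

1. For every probe $i$ of step $h$, set
$$y_{j,i}=3R_j\,\mathrm{Mean}\left(\pi_i,\ \Big[\frac{\psi_i\,(Y-\langle\phi_h,\hat w_j\rangle)}{3R_j}\Big]_{-1}^{1},\ \frac{\eta\epsilon}{192\kappa\sqrt d}\right).$$
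2. Set $\hat w_{j+1}=\hat w_j+\Lambda_h^{-1}\big(\gamma\sum_iy_{j,i}\hat x_i-\lambda\hat w_j\big)$.

Return $\hat w_J$.

Finally, $\mathrm{Plan}(f_1,\dots,f_h)$ takes known rewards with $0\le f_i(s,a)\le\bar f_i$ and $\sum_i\bar f_i\le1$. It approximately maximizes
$$U(\pi)=\mathbb E_\pi\sum_{i\le h}W_{i-1}f_i(s_i,a_i).$$
It sets $\hat Q_h=f_h$ and $\hat V_i(s)=\max_a\hat Q_i(s,a)$. For $i=h-1,\dots,1$ it computes
$$\hat Q_i=f_i+\chi_i\cdot\Big[\big\langle\phi,\ \mathrm{Regress}(i,\hat V_{i+1}(s_{i+1}))\big\rangle\Big]_0^{\bar f_{i+1}+\dots+\bar f_h}.$$
It returns the greedy policy, which plays the first active action after step $h$. Only the designs of steps $1,\dots,h-1$ are used, so the definitions are not circular.

### 4.4 Theoretical Analysis of LDP-PE

**Theorem 1.** *LDP-PE is $\alpha$-LDP and receives one bit from each user. Under Assumption 1, with probability at least $1-\delta$,*
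$$R(K)=O\left(\frac{d^{3/2}H^5\sqrt K}{\alpha}\,\log^2\frac{100\,dHBK}{\delta}\right).$$
*The number of arithmetic operations and Gaussian draws is polynomial in $d,H,K,|\mathcal A|$ and $\log(B/\delta)$.*

The proof is in Appendix C.

**Remark 1.** The exponent of $d$ arises as follows, suppressing $H$ and $\alpha$. One regression measures $\tilde O(d)$ probes with $\tilde O(d/\epsilon^2)$ users each. Building a design takes $\tilde O(d)$ regressions. A phase therefore uses $\tilde O(d^3/\epsilon^2)$ users, each with regret $O(\epsilon)$.

### 4.5 Lower Bound

**Theorem 2.** *Let $d\ge6$ and $H\ge2$. For every $\alpha$-LDP protocol there is an MDP satisfying Assumption 1 with $B=\sqrt d$ on which*
$$\mathbb E[R(K)]=\Omega\big(H\min\{K,\ d\sqrt K/\alpha\}\big).$$

**Remark 2.** Theorem 2 allows messages of any length and unlimited computation. Its proof is in Appendix D.

## 5 Locally Private Linear MDPs: Multiple Rewards

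Suppose that the server wants a near-optimal policy for each of $M$ known reward functions. These take values in $[0,1]$ at each step and need not be linear in $\phi$. Without privacy, one set of trajectories can serve many rewards. Under LDP the design can be shared, but the number of users must grow linearly in $M$.

**Theorem 3.** *Let $\epsilon_0\in(0,1]$.*

1. *Under Assumption 1, a one-bit $\alpha$-LDP protocol returns $\epsilon_0$-optimal policies for all $M$ rewards, with probability at least $1-\delta$, using*
$$O\left(\frac{(d+M)\,d^2H^8}{\alpha^2\epsilon_0^2}\,\log^4\frac{600\,dH^2BM}{\delta\epsilon_0}\right)\text{ users.}$$
2. *Let $d\ge6$, $H\ge2$, $B=\sqrt d$ and $\epsilon_0\le1/(10M)$. Every $\alpha$-LDP protocol that achieves this on all instances with probability at least $7/8$ needs $\Omega(Md^2/(\alpha\epsilon_0)^2)$ users.*

The two parts are proved in Appendices E and D, respectively.

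**Remark 3.** For $M\ge d$, the bounds agree in $M,d,\alpha$ and $\epsilon_0$ up to logarithms.

## 6 Discussion and Conclusion

Linear MDPs can be learned under local privacy with $\sqrt K$ regret, in polynomial time, and from one bit per user. A short list of weighted policies takes the place of the stored data set.

Two questions remain. One is the exact dependence of the regret on $d$ and $H$; we have not optimized the power of $H$. The other concerns adversarially chosen initial states, which non-private algorithms can handle. Our analysis needs a fixed initial distribution, so that a probe measures the same vector each time it is replayed.

## A Preliminaries

Lemmas 1–7 use only that $\Gamma\ge100\,dHB$ and $1/\Gamma\le\epsilon\le1$. These conditions imply
$$\gamma\le\Gamma^3,\qquad L\le\Gamma^2,\qquad J\le\Gamma.$$
Probabilities for a call to a routine are conditional on everything that happened before the call.

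### A.1 Gaussian Comparison

**Definition 1.** A random vector $z$ is *$\sigma$-dominated* if $\mathbb E\Psi(z)\le\mathbb E\Psi(\sigma g)$ for every convex $\Psi\ge0$.

We use two standard facts about an $\ell$-Lipschitz function $N$ (Boucheron et al., 2013, Theorems 3.20 and 5.5):
$$\operatorname{Var}N(g)\le\ell^2,\qquad \mathbb E\,e^{t(N(g)-\mathbb EN(g))}\le e^{t^2\ell^2/2}.$$

**Lemma 1.** *Let $N$ be a seminorm, let $\bar N=\mathbb EN(g)$, and let $z$ be $\sigma$-dominated.*

1. *$N(u)\le c_0\bar N\|u\|$ for all $u$, and $\mathbb EN(g)^2\le3\bar N^2$.*
2. *$\mathbb Ezz^\top\preceq\sigma^2I$, and $Fz$ is $\sigma\|F\|$-dominated for every fixed matrix $F$. A concatenation of independent $\sigma$-dominated vectors is $\sigma$-dominated.*
3. *$\mathbb P(N(z)>\kappa\sigma\bar N)\le\Gamma^{-100}$.*

*Proof.* Write $N(u)=\sup_{a\in C}|\langle a,u\rangle|$. Each $a\in C$ satisfies $\|a\|/c_0=\mathbb E|\langle a,g\rangle|\le\bar N$. So $N$ is $c_0\bar N$-Lipschitz, and the variance bound completes part 1.

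For part 2, the covariance bound follows by taking $\Psi=\langle u,\cdot\rangle^2$. Adding to $Fg$ an independent centered Gaussian with covariance $\|F\|^2I-FF^\top$ gives the law of $\|F\|g$. Jensen's inequality then proves the second claim. For concatenations, replace the blocks by Gaussians one at a time.

For part 3, apply Definition 1 to $\Psi=e^{tN}$ and optimize the Chernoff bound. The probability is at most $\exp(-(\kappa-1)^2/(2c_0^2))\le\Gamma^{-100}$. ∎

Parts 1 and 2, together with (1), give
$$|e|_s\le2\omega_\Lambda(s)\|e\|_\Lambda,\qquad \omega_{\Lambda'}(s)\le2\omega_\Lambda(s)\ \text{ whenever }\Lambda'\succeq\Lambda.\tag{2}$$
In particular, $\chi_\Lambda(s)\|\phi(s,a)\|_{\Lambda^{-1}}\le2$ for every active $a$. Hence every call to Mean receives a function with values in the unit ball.

### A.2 Private Means

**Lemma 2.** *The channel in Algorithm 1 is $\alpha$-LDP. The output equals $\mathbb E_\pi f+z$, where $z$ is $\sigma$-dominated.*

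*Proof.* Each value of $y$ has probability between $(1-1/c_\alpha)/2$ and $(1+1/c_\alpha)/2$. The ratio of these numbers is $e^\alpha$.

Let $X=c_0c_\alpha yg$. Since $\mathbb E[g\operatorname{sgn}\langle g,u\rangle]=u/(c_0\|u\|)$ for $u\ne0$, we have $\mathbb EX=\mathbb E_\pi f$. Let $X'$ be an independent copy of $X$ and let $\varsigma$ be an independent uniform sign. For convex $\Psi\ge0$,
$$\mathbb E\Psi(X-\mathbb EX)\le\mathbb E\Psi\big(\varsigma(X-X')\big)\le\mathbb E\Psi(2\varsigma X).$$
The sign $\varsigma y$ is independent of $g$, so $2\varsigma X$ has the law of $2c_0c_\alpha g$. By Lemma 1, the error of an average of $n$ copies is $2c_0c_\alpha/\sqrt n$-dominated. Since $4c_0^2<7$, this level is at most $\sigma$. ∎

### A.3 A Reference Measure

**Lemma 3.** *There are probability measures $\nu_1=\rho,\nu_2,\dots,\nu_H$, depending only on the MDP, such that $P_{h-1}(E\mid s,a)\le2d\,\nu_h(E)$ for all $h\ge2$ and all $E,s,a$.*

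*Proof.* We use an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). Choose features $\phi(s^i,a^i)$ that form a basis of the span of all features and whose absolute determinant, within that span, is at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Since $P_{h-1}(E\mid s,a)$ is linear in $\phi(s,a)$, it is at most $2\sum_iP_{h-1}(E\mid s^i,a^i)$. Let $\nu_h$ be the average of these at most $d$ distributions. ∎

Call $E$ *negligible at step $h$* if $\nu_h(E)\le2\Gamma^{-50}$. Such a set is entered with probability at most $\zeta$, from every state and action and hence under every policy.

## B Analysis of the Probe Design

Say that step $h$ is *covered* if the output of $\mathrm{Cover}(h)$ satisfies
$$\gamma\sum_i(\hat x_i-x_i)(\hat x_i-x_i)^\top\preceq\frac{\Lambda_h}{16},\tag{C1}$$
$$\sup_{\pi\in\Pi}\mathbb E_\pi\big[W_{h-1}(1-\chi_h(s_h))\big]\le5\epsilon.\tag{C2}$$
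Condition (C1) implies $\Lambda_h\preceq\lambda I+2\gamma\sum_ix_ix_i^\top+\Lambda_h/8$. As $\|x_i\|\le1$, it follows that
$$\|\Lambda_h\|\le\tfrac87(\lambda+2\gamma L)\le3\Gamma^5.\tag{3}$$

### B.1 Regression

**Lemma 4.** *Assume (C1) at step $h$. Let $Y\in[0,1]$ be a function of $(r_h,s_{h+1})$ with conditional mean $\langle\phi_h,w\rangle$, where $\|w\|\le B$. With probability at least $1-\Gamma^{-40}$, the output $\hat w$ of $\mathrm{Regress}(h,Y)$ satisfies*
$$|\hat w-w|_s\le\eta\,\omega_h(s)$$
*for all $s$ outside a set of $\nu_h$-measure at most $\Gamma^{-50}$. The call uses $O(d^2H^2\log^3\Gamma/(\alpha\epsilon)^2)$ users.*

*Proof.* There are at most $JL$ calls to Mean, each with $O(\kappa^2dH^2/(\alpha\epsilon)^2)$ users. This gives the cost.

*(i) The error recursion.* Write $\Lambda=\Lambda_h$ and $u_j=\Lambda^{1/2}(\hat w_j-w)$. Let $X$ and $\hat X$ have rows $\sqrt\gamma\,x_i^\top\Lambda^{-1/2}$ and $\sqrt\gamma\,\hat x_i^\top\Lambda^{-1/2}$, respectively. Then
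$$\hat X^\top\hat X=I-\lambda\Lambda^{-1}\preceq I,\qquad \|\hat X-X\|\le\tfrac14,$$
where the second bound is (C1). Thus $F=\hat X^\top(\hat X-X)$ has norm at most $1/4$.

Decompose
$$y_{j,i}=\langle x_i,w-\hat w_j\rangle+n_{j,i}+\beta_{j,i}.$$
Here $n_{j,i}$ is $3R_j$ times the error of Mean, and $\beta_{j,i}$ is the change in expectation caused by clipping. Substituting into the update gives
$$u_{j+1}=Fu_j+z_j+b_j,\qquad z_j=\sqrt\gamma\,\hat X^\top n_j,\qquad b_j=\sqrt\gamma\,\hat X^\top\beta_j-\lambda\Lambda^{-1/2}w.\tag{4}$$
Given the earlier rounds, the coordinates of $n_j$ are independent. By Lemmas 1 and 2, $z_j$ is conditionally dominated at level
$$3R_j\sqrt\gamma\cdot\frac{\eta\epsilon}{192\kappa\sqrt d}=\frac{\eta R_j}{16\kappa}.$$

*(ii) The noise.* Let $\mathcal G$ be the set of states $s$ such that
$$|\Lambda^{-1/2}F^lz_j|_s\le4^{-l}\,\frac{\eta R_j}{16}\,\omega_h(s)\qquad\text{for all }0\le l,j<J.$$
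By Lemma 1, each fixed $s$ lies outside $\mathcal G$ with probability at most $J^2\Gamma^{-100}$. By Fubini's theorem and Markov's inequality, $\nu_h(\mathcal G^c)\le\Gamma^{-50}$ except with probability $J^2\Gamma^{-50}$. Lemma 1 also gives $\|F^lz_j\|\le4^{-l}\eta R_j\sqrt d/16$ for all $l,j$, except with probability $J^2\Gamma^{-100}$.

Both statements hold with probability at least $1-\Gamma^{-40}$. Fix such an outcome; the rest of the argument is deterministic. With the convention $0/0=0$, define the norm
$$N(u)=\max\left\{\frac{\|u\|}{\sqrt d},\ \sup_{s\in\mathcal G}\frac{|\Lambda^{-1/2}u|_s}{\omega_h(s)}\right\}.$$
By (2) and the choice of outcome,
$$N(u)\le2\|u\|,\qquad N(F^lz_j)\le4^{-l}\eta R_j/16.\tag{5}$$

*(iii) The clipping.* Suppose that $N(u_j)\le\eta R_j$. Probe $i$ was created with a matrix $\Lambda'\preceq\Lambda$, so (2) gives $|\psi_i|\,\omega_h(s_h)\le2$. Also $|Y-\langle\phi_h,w\rangle|\le1$. Hence
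$$|\psi_i(Y-\langle\phi_h,\hat w_j\rangle)|\le\begin{cases}1+2N(u_j)\le3R_j,& s_h\in\mathcal G,\\ 1+4\|u_j\|\le5\sqrt d\,R_j,&\text{always}.\end{cases}$$
Clipping therefore acts only on the negligible set $\mathcal G^c$, and $|\beta_{j,i}|\le5\sqrt d\,\zeta R_j$. It follows that
$$\|b_j\|\le5\sqrt{\gamma Ld}\,\zeta R_j+B\Gamma^{-2}\le\eta R_j/32.\tag{6}$$

*(iv) Induction.* We show that $N(u_k)\le\eta R_k$ for $0\le k\le J$. By (3),
$$2\|u_0\|\le2\sqrt3\,\Gamma^{5/2}B\le\eta\Gamma^4/2\le\eta R_0/2,$$
which settles $k=0$. If the claim holds below $k$, then (4)–(6) give
$$N(u_k)\le2\cdot4^{-k}\|u_0\|+\sum_{l=0}^{k-1}4^{-l}\,\frac{\eta R_{k-1-l}}8\le\frac{\eta R_k}2+\frac{\eta R_k}8\sum_{l\ge0}2^{1-l}=\eta R_k.$$
Since $R_J=1$, the case $k=J$ proves the lemma. ∎

### B.2 Planning

**Lemma 5.** *Assume that steps $1,\dots,h-1$ are covered. With probability at least $1-H\Gamma^{-40}$, the policy $\hat\pi=\mathrm{Plan}(f_1,\dots,f_h)$ satisfies $U(\hat\pi)\ge\sup_{\pi\in\Pi}U(\pi)-\epsilon$.*

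*Proof.* By construction, $0\le\hat V_i\le\bar f_i+\dots+\bar f_h\le1$. So Lemma 4 applies to each regression; assume that all of them succeed. Put $e_h=0$, and for $i<h$ put
$$e_i=\hat Q_i-f_i-\chi_iP_i\hat V_{i+1}.$$
The clipping interval contains $P_i\hat V_{i+1}$. Hence $|e_i|\le1$ everywhere, and outside a negligible set of states,
$$|e_i|\le\eta\chi_i\omega_i=\eta(1-\chi_i).$$
By (C2), every $\pi\in\Pi$ satisfies
$$\sum_i\mathbb E_\pi[W_{i-1}|e_i|]\le H(5\eta\epsilon+\zeta)\le\epsilon/2.$$
Telescoping the sequence $W_{i-1}\hat V_i(s_i)$ gives
$$\mathbb E\hat V_1(s_1)-U(\pi)=\sum_{i\le h}\mathbb E_\pi\Big[W_{i-1}\big(\hat V_i(s_i)-\hat Q_i(s_i,a_i)+e_i(s_i,a_i)\big)\Big].$$
The right side is at least $-\epsilon/2$ for every $\pi\in\Pi$. It is at most $\epsilon/2$ for the greedy policy $\hat\pi$. ∎

### B.3 Covering

**Lemma 6.** *If steps $1,\dots,h-1$ are covered, then step $h$ is covered with probability at least $1-2\Gamma^{-10}$. The call $\mathrm{Cover}(h)$ uses $O(d^3H^3\log^4\Gamma/(\alpha\epsilon)^2)$ users.*

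*Proof.* Each of at most $L$ iterations makes fewer than $H$ regressions and uses $O(\kappa^4d^2/(\alpha\epsilon)^2)$ further users. This gives the cost. Let $\Lambda^{(i)}$ be the matrix after $i$ probes.

*(i) Condition (C1).* Put
$$\xi_i=\sqrt\gamma\,(\Lambda^{(i-1)})^{-1/2}(\hat x_i-x_i).$$
By Lemma 2, $\xi_i$ is conditionally $1/(4\kappa^2\sqrt d)$-dominated. Let $b=1/(16\kappa^2)$. By Lemma 1,
$$\|\xi_i\|^2\le b\quad\text{for all }i,\tag{7}$$
except with probability $L\Gamma^{-100}$.

The final matrix depends on these errors. We therefore run the argument of Ahlswede and Winter (2002) with a normalization that changes over time. Let $\bar\xi_i=\xi_i\mathbf 1\{\|\xi_i\|^2\le b\}$ and
$$G_i=\sum_{j\le i}(\Lambda^{(j-1)})^{1/2}\bar\xi_j\bar\xi_j^\top(\Lambda^{(j-1)})^{1/2},\qquad Z_i=\frac1b(\Lambda^{(i)})^{-1/2}G_i(\Lambda^{(i)})^{-1/2}.$$
All these sequences are held constant once the loop has ended.

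The matrix $\Lambda^{-1/2}G\Lambda^{-1/2}$ has the same eig as $G^{1/2}\Lambda^{-1}G^{1/2}$, so its eigenvalues can only decrease when $\Lambda$ increases. This fact and the Golden–Thompson inequality give
$$\operatorname{tr}e^{Z_i}\le\operatorname{tr}e^{Z_{i-1}+\bar\xi_i\bar\xi_i^\top/b}\le\operatorname{tr}\big(e^{Z_{i-1}}e^{\bar\xi_i\bar\xi_i^\top/b}\big).$$
Since $e^t\le1+2t$ on $[0,1]$, the conditional expectation of $e^{\bar\xi_i\bar\xi_i^\top/b}$ is at most $(1+2/(\kappa^2d))I$. Thus
$$\mathbb E\operatorname{tr}e^{Z_L}\le d\exp\big(2L/(\kappa^2d)\big)\le e^6d.$$
By Markov's inequality, $\|Z_L\|\le\kappa^2$ except with probability $e^6d\,\Gamma^{-400}$. As $b\kappa^2=1/16$, this bound and (7) imply (C1).

*(ii) The loop ends through its test.* Except with probability $L(H\Gamma^{-40}+\Gamma^{-100})$, every call to Plan is $\epsilon$-optimal and every estimate in line 2 has error at most $\epsilon$.

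Consider an iteration that reaches line 3, with current matrix $\Lambda$ and policy $\pi$. Define the seminorm
$$N(u)=\mathbb E_\pi\big[\chi_\Lambda(s_h)\,|\Lambda^{-1/2}u|_{s_h}\big].$$
The choice of action and weight gives $\langle x_i,\Lambda^{-1/2}g\rangle=N(g)$. Hence $\|x_i\|_{\Lambda^{-1}}\ge N(\vartheta)$, where $\vartheta=g/\|g\|$.

Since $\vartheta$ and $\|g\|$ are independent, Lemma 1 gives
$$\mathbb EN(\vartheta)\ge\frac{\mathbb EN(g)}{\sqrt d},\qquad \mathbb EN(\vartheta)^2=\frac{\mathbb EN(g)^2}{d}\le3\big(\mathbb EN(\vartheta)\big)^2.$$
Call the iteration *successful* if $N(\vartheta)\ge\frac12\mathbb EN(\vartheta)$. Indices $i\le L$ at which no probe is created also count as successful. By the Paley–Zygmund inequality, each index is successful with conditional probability at least $1/12$. By the Chernoff bound, at least $L/24$ indices are successful, except with probability $e^{-L/96}\le\Gamma^{-10}$.

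The failure probabilities so far sum to at most $2\Gamma^{-10}$. Assume that none of these failures occurs, and suppose that all $L$ iterations create a probe. In each of them the estimate in line 2 exceeded $3\epsilon$, so
$$\mathbb EN(g)\ge\tfrac12\mathbb E_\pi[\chi_\Lambda(s_h)\omega_\Lambda(s_h)]\ge\tfrac12\mathbb E_\pi\big[W_{h-1}(1-\chi_\Lambda(s_h))\big]\ge\epsilon.$$
In a successful iteration it follows that $\sqrt\gamma\|x_i\|_{\Lambda^{-1}}\ge2$. By (7), $\sqrt\gamma\|\hat x_i\|_{\Lambda^{-1}}\ge1$, so $\det\Lambda$ at least doubles. By (3), the number of doublings is at most
$$d\log_2(3\Gamma^5/\lambda)\le15\,d\log\Gamma<L/24.$$
This is a contradiction.

*(iii) Condition (C2).* The loop therefore ends in line 2, with $\Lambda=\Lambda_h$. The last policy has objective value at most $4\epsilon$ and is $\epsilon$-optimal. This proves (C2). ∎

If all steps are covered, summing (C2) over $h$ gives
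$$\sup_{\pi\in\Pi}\mathbb E_\pi[1-W_H]\le5H\epsilon.\tag{8}$$

## C Proof of Theorem 1

### C.1 Probability of the Bad Event

A completed phase $p$ uses at least $4^p$ users in line 2 of Cover. So every phase that starts has $\epsilon\ge1/(2\sqrt K)\ge1/\Gamma$, and fewer than $\Gamma$ phases start. For the analysis, let the last phase run to completion.

The *bad event* is that, in some phase, a step is not covered or one of the $2H$ regressions in line 2 of Algorithm 2 violates Lemma 4. The targets of those regressions lie in $[0,1]$, and their parameters have norm at most $(B+(H-h)B)/H\le B$. By Lemmas 4 and 6, the bad event has probability at most
$$\Gamma\big(2H\Gamma^{-10}+2H\Gamma^{-40}\big)\le\delta.$$

### C.2 Regret under the Good Event

**Lemma 7.** *Assume that the bad event does not occur. Let $\Pi$ and $\Pi'$ be the policy classes before and after a phase of accuracy $\epsilon$, and let $v^\circ=\sup_{\pi\in\Pi}v(\pi)$. Then*
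$$\sup_{\pi\in\Pi'}v(\pi)\ge v^\circ-H^2\zeta,\qquad \inf_{\pi\in\Pi'}v(\pi)\ge v^\circ-51H^3\epsilon.$$

*Proof.* Let $Q_h^\circ,V_h^\circ$ be the optimal value functions over the old active sets, and let $\bar r_h=\langle\phi,\theta_h\rangle$. Call $s$ *good* at step $h$ if the conclusion of Lemma 4 holds at $s$ for both regressions of that step. The remaining states form a negligible set. At a good state, for every active action,
$$\big|H\langle\phi,\hat w_h^\pm\rangle-\bar r_h-P_hV_{h+1}^\pm\big|\le H\eta\,\omega_h\le\omega_h.\tag{9}$$

*(i) The bounds are valid.* We claim that $Q_h^-\le Q_h^\circ\le Q_h^+$ at good states. If this holds at step $h+1$, then
$$P_hV_{h+1}^--H\zeta\le P_hV_{h+1}^\circ\le P_hV_{h+1}^++H\zeta$$
everywhere. Together with (9) and $Q_h^\circ\in[0,H-h+1]$, this proves the claim at step $h$.

*(ii) The bounds are close.* Let $D_h(s)=\max_a|Q_h^+(s,a)-Q_h^-(s,a)|$, with $D_{H+1}=0$. Then $|V_h^+-V_h^-|\le D_h\le H$. At a good state, (9) gives
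$$D_h\le4\omega_h+2H\zeta+\max_aP_hD_{h+1}.$$
Average this bound and the bound $D_h\le H$ with weights $\chi_h$ and $1-\chi_h$. Since $\chi_h\omega_h=1-\chi_h$,
$$D_h\le5H(1-\chi_h)+2H\zeta+\chi_h\max_aP_hD_{h+1}.$$
Define $T_{H+1}=0$ and $T_h=1-\chi_h+\chi_h\max_aP_hT_{h+1}$. States that are not good contribute at most $H\zeta$ to $P_hD_{h+1}$. Backward induction therefore gives, at good states,
$$D_h\le5HT_h+3H\zeta\,(H-h+1).\tag{10}$$

By dynamic programming, $T_h(s)$ is the largest expected value of $1-\prod_{i\ge h}\chi_i(s_i)$ that a policy in $\Pi$ can achieve from $s_h=s$. Follow any $\pi\in\Pi$ before step $h$ and the maximizing policy from then on. Applying (8) to this combined policy yields
$$\mathbb E_\pi T_h(s_h)\le5H\epsilon.\tag{11}$$

*(iii) Elimination.* For every $\pi\in\Pi$,
$$v^\circ-v(\pi)=\sum_h\mathbb E_\pi\big[V_h^\circ(s_h)-Q_h^\circ(s_h,a_h)\big].\tag{12}$$
At a good state, a maximizer $a$ of $Q_h^\circ$ has $Q_h^+(s,a)\ge V_h^\circ(s)\ge V_h^-(s)$, so it survives. For a policy in $\Pi'$ that plays such actions at good states, each term of (12) is at most $H\zeta$. This proves the first claim.

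At a good state, every surviving action $a$ has $Q_h^+(s,a)\ge V_h^-(s)$. Thus
$$V_h^\circ(s)-Q_h^\circ(s,a)\le\big(V_h^+-V_h^-\big)(s)+\big(Q_h^+-Q_h^-\big)(s,a)\le2D_h(s).$$
By (10) and (11), for $\pi\in\Pi'$ each term of (12) is at most
$$50H^2\epsilon+6H^2\zeta+H\zeta\le51H^2\epsilon.$$
Summing over $h$ proves the second claim. ∎

### C.3 Completing the Proof

Privacy and the message length follow from Lemma 2, since each user takes part in one call to Mean. Evaluating a policy or a value function at a state requires only the features at that state and polynomially many stored vectors and matrices. The server performs only polynomially many matrix operations. This gives the running time.

Write $\epsilon_p=2^{-p}$. By Lemmas 4 and 6, phase $p$ uses at most $\bar n/\epsilon_p^2$ users, where
$$\bar n=O(d^3H^4\log^4\Gamma/\alpha^2).$$
Outside the bad event, Lemma 7 shows that every policy run in phase $p\ge2$ has suboptimality at most
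$$51H^3\epsilon_{p-1}+pH^2\zeta\le103H^3\epsilon_p.$$
The final bound also holds for $p=1$, where suboptimality is at most $H$. Therefore
$$R(K)\le103H^3\sum_{p\ge1}\min\left\{\frac{\bar n}{\epsilon_p},\ K\epsilon_p\right\}\le412\,H^3\sqrt{\bar nK}.$$
The last step splits the sum at $\epsilon_p=\sqrt{\bar n/K}$ into two geometric series. ∎

## D Lower Bound Analysis

We use Assouad's method and bound the information summed over coordinates, as in Duchi et al. (2018) and Acharya et al. (2023).

### D.1 Construction

Let $n=d-3$ and $\mathcal A=\{-1,1\}^n$. Fix $M\ge1$ and $0<\Delta\le1/M$. The states are an initial state $s_0$, the points $x\in\{-1,1\}^M$, and two absorbing states $s_+,s_-$. The unknown parameter is a sign matrix $Z$ with rows $z_1,\dots,z_M\in\{-1,1\}^n$. Set
$$P(x\mid s_0,a)=2^{-M}\Big(1+\frac\Delta n\sum_{j=1}^Mx_j\langle a,z_j\rangle\Big).$$
From $x$, every action leads to $s_+$ if $x_1=1$ and to $s_-$ otherwise.

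Let $\phi(s_0,a)=(1,\,a/\sqrt n,\,0,\,0)/\sqrt2$. Give $s_+$ and all $x$ with $x_1=1$ the $(d-1)$-th basis vector as their feature, and reward one. Give $s_-$ and the remaining points $x$ the $d$-th basis vector. All other rewards are zero.

For $V$ with values in $[0,1]$, we have $PV=\langle\phi,w\rangle$ with
$$w=\Big(\sqrt2\,\mathbb EV(x),\ \ \frac{\sqrt2\,\Delta}{\sqrt n}\sum_j\mathbb E[x_jV(x)]\,z_j,\ \ V(s_+),\ \ V(s_-)\Big),$$
where $x$ is uniform. Since $\|w\|^2\le6\le d$, Assumption 1 holds with $B=\sqrt d$.

**Lemma 8.** *Let $Z$ be uniform, and suppose that $K\le Mn^2/(32\alpha^2\Delta^2)$. Any estimate of $Z$ computed from the transcript of an $\alpha$-LDP protocol with $K$ users gets, in expectation, at least a quarter of the entries wrong.*

*Proof.* Include the server's randomness in the transcript, and condition on the transcript before one episode. Given the first action $a$ and the second state $x$, the rest of the trajectory does not depend on $Z$. So the message has a density $q(y\mid a,x)$ that does not depend on $Z$.

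Let $q_0(y)=\min_{a,x}q(y\mid a,x)$. Privacy gives $0\le q-q_0\le(e^\alpha-1)q_0\le2\alpha q_0$, and $\int q_0\le1$.

Let $p_Z\ge q_0$ be the density of the message under $Z$, and let $Z^{ji}$ be $Z$ with entry $(j,i)$ flipped. Then
$$|p_Z(y)-p_{Z^{ji}}(y)|=\frac{2\Delta}n\,\Big|\mathbb E\big[a_ix_j\,(q(y\mid a,x)-q_0(y))\big]\Big|,$$
where $a$ follows the policy and $x$ is independent and uniform. The functions $x_1,\dots,x_M$ are orthonormal. For each $i$, Jensen's inequality in $a$ and Bessel's inequality in $x$ give
$$\sum_j\big(p_Z(y)-p_{Z^{ji}}(y)\big)^2\le\frac{16\alpha^2\Delta^2}{n^2}\,q_0(y)^2.$$

Bound the Kullback–Leibler divergence by the $\chi^2$-divergence, sum over $i$, and apply the chain rule. The transcript laws satisfy
$$\frac1{Mn}\sum_{j,i}\mathrm{KL}(\mathbb P_Z\,\|\,\mathbb P_{Z^{ji}})\le\frac{16K\alpha^2\Delta^2}{Mn^2}\le\frac12.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Pairing $Z$ with $Z^{ji}$ shows that the average error probability is at least $(1-1/2)/2=1/4$. ∎

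### D.2 Proof of Theorem 2

Take $M=1$ and $\Delta=\min\{1,\,n/(\alpha\sqrt{32K})\}$. If the first action differs from $z_1$ in a fraction $t$ of the coordinates, the episode has regret $(H-1)\Delta t$. An action drawn from $\pi_k$ at $s_0$ is an estimate of $z_1$ computed from the transcript. Lemma 8 therefore gives expected regret at least $(H-1)K\Delta/4$ on average over $Z$, and hence for some $Z$. ∎

### D.3 Proof of Theorem 3, Part 2

Take $\Delta=10\epsilon_0\le1/M$. Let reward $j$ equal $(1+x_j)/2$ at the state $x$ in step 2, and zero elsewhere. For this reward, a first action that differs from $z_j$ in a fraction $t$ of the coordinates has suboptimality $\Delta t$.

Suppose that all $M$ returned policies are $\epsilon_0$-optimal with probability at least $7/8$. Estimate each $z_j$ by drawing a first action from policy $j$. The expected fraction of wrong entries is at most $1/10+1/8<1/4$. By Lemma 8,
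$$K>\frac{Mn^2}{3200\,\alpha^2\epsilon_0^2}.\qquad∎$$

## E Upper Bound for Multiple Rewards

We prove part 1 of Theorem 3. Set
$$\epsilon=\frac{\epsilon_0}{6H^2},\qquad \Gamma=\frac{600\,dH^2BM}{\delta\epsilon_0},$$
and keep all actions active. Run $\mathrm{Cover}(1),\dots,\mathrm{Cover}(H)$ once. For each reward function $(f_1,\dots,f_H)$, return $\mathrm{Plan}(f_1/H,\dots,f_H/H)$.

By Lemmas 5 and 6, all these calls succeed except with probability $2H\Gamma^{-10}+MH\Gamma^{-40}\le\delta$. By (8), the true value of any policy $\pi$ lies between $HU(\pi)$ and $HU(\pi)+5H^2\epsilon$. Each returned policy therefore has suboptimality at most $H\epsilon+5H^2\epsilon\le\epsilon_0$.

The designs use $O(d^3H^4\log^4\Gamma/(\alpha\epsilon)^2)$ users, and each reward uses $O(d^2H^3\log^3\Gamma/(\alpha\epsilon)^2)$ more. Substituting the value of $\epsilon$ completes the proof. ∎
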